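\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\T}{^{\top}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for Bootstrap $u$- and $v$-statistics Given the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Cs\"org\H{o} and Nasari that Studentized $m$-out-of-$n$ bootstrap $u$- and $v$-statistics are asymptotically normal given the bootstrap weights. One orthogonality relation controls the non-linear part of the statistic, the jackknife variance estimator and the random norming by the weights. For $v$-statistics the proof removes the restriction $m=o(n^2)$ and needs only a first moment on the diagonal. For $u$-statistics it shows that this restriction cannot be removed in general.
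\end{abstract}

\section{Introduction}

The aim of this note is to simplify the proof of the conditional central limit theorem (CLT) of Cs\"org\H{o} and Nasari \cite[Theorem 4.1]{CN}. In that theorem the bootstrap weights are held fixed and the observations are random. We write each statistic as a quadratic form in the weights and linearize it for \emph{arbitrary non-random} weights. The $u$- and $v$-cases then differ only in the diagonal of a matrix, and the multinomial distribution plays no part in the linearization.

Our assumptions are those of \cite{CN} or weaker. The only limit theorems used in the proof are the law of large numbers for i.i.d.\ variables, Lindeberg's CLT and Slutsky's lemma. A misprinted constant in the statement in \cite{CN} has to be corrected (cf.\ Remark \ref{misprint}).

Section \ref{fixed} states the estimates for non-random weights, and Section \ref{normality} states the CLT and compares the two proofs. Section \ref{further} comments on kernels of higher order and on consistency. Section \ref{proofs} contains the proofs for Sections \ref{fixed} and \ref{normality}, and the Appendix treats higher orders.

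\section{$u$- and $v$-statistics with non-random weights}\label{fixed}

The splitting of a $u$-statistic into a linear part and an orthogonal remainder goes back to Hoeffding \cite{Hoeffding}. Weighted $u$-statistics were studied by Shapiro and Hubert \cite{SH}, O'Neil and Redner \cite{OR} and Major \cite{Major}, among others. We combine Hoeffding's splitting with Efron's \cite{Efron} view of the bootstrap and the jackknife as evaluations of one function of a resampling vector.

Let $X_1,X_2,\ldots$ be i.i.d., and let $h$ be a symmetric measurable kernel with $E_Xh^2(X_1,X_2)<\infty$. For $n\ge3$ put
\[
U_n=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}h(X_i,X_j),\qquad
V_n=\frac1{n^2}\sum_{1\le i,j\le n}h(X_i,X_j),
\]
\[
\theta=E_Xh(X_1,X_2),\qquad \tilde h(x)=E_Xh(x,X_2)-\theta,\qquad g_i=\tilde h(X_i).
\]
The $g_i$ are i.i.d.\ and centered, with finite variance $\sigma^2$. We write $\|\cdot\|_q$ for the norm of $L^q(P_X)$, $|\cdot|$ for the Euclidean norm and $\be_i$ for the coordinate vectors of $\mathbb R^n$. Let $\bg=(g_1,\ldots,g_n)\T$ and $\bu=(1/n,\ldots,1/n)\T$.

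Let $H$ be the symmetric $n\times n$ matrix with $H_{ij}=h(X_i,X_j)$ for $i\ne j$, and with
\[
H_{ii}=0\quad\text{(the $u$-case)}\qquad\text{or}\qquad H_{ii}=h(X_i,X_i)\quad\text{(the $v$-case)}.
\]
In either case define the matrix $R$, diagonal included, by
\begin{equation}\label{split}
H_{ij}=\theta+g_i+g_j+R_{ij},\qquad 1\le i,j\le n.
\end{equation}

\begin{thm}\label{linear}
Let $q\in\{1,2\}$ and assume that $\|H_{11}\|_q<\infty$. Put $K_q=2\|R_{12}\|_2+\|R_{11}\|_q$, which is finite and does not depend on $n$.

\noindent (a) For all non-random $\bx,\by\in\mathbb R^n$,
\[
\|\bx\T R\by\|_q\le K_q\,|\bx|\,|\by|.
\]
(b) For every non-random probability vector $\bp$, with $\ba=\bp-\bu$,
\[
\big\|\bp\T H\bp-\bu\T H\bu-2\,\ba\T\bg\big\|_q\le K_q\,|\ba|\big(|\ba|+2n^{-1/2}\big).
\]
\end{thm}

Let $U^i_{n-1}$ be the $u$-statistic of the sample with $X_i$ deleted. The jackknife estimator of $\sigma^2$ is
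\begin{equation}\label{jack}
\hat\sigma_n^2=\frac{n-1}{4}\sum_{i=1}^n\big(U^i_{n-1}-U_n\big)^2 .
\end{equation}
Its consistency, and its link with the row means of $H$, are classical (cf.\ Sen \cite{Sen} and Arvesen \cite{Arvesen}). We shall read the consistency off part (a).

\begin{corollary}\label{jackcor}
As $n\to\infty$, $\hat\sigma_n\to\sigma$ in probability-$P_X$.
\end{corollary}

\section{Asymptotic normality given the bootstrap weights}\label{normality}

Bootstrap CLTs for $u$- and $v$-statistics given the \emph{observations} were proved by Bickel and Freedman \cite{BF} and Arcones and Gin\'e \cite{AG}. Hu\v{s}kov\'a and Janssen \cite{HJ} and Janssen \cite{Janssen} treated Studentized statistics with more general weights. Conditioning on the \emph{weights} was developed for the sample mean by Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN} and carried over to $u$- and $v$-statistics in \cite{CN}. These two papers are the closest to ours. We keep their plan of reducing the problem to a weighted i.i.d.\ sum whose largest coefficient is negligible.

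\subsection*{The resampling scheme}

For $m\ge2$, let $I_1,\ldots,I_m$ be i.i.d.\ uniform on $\{1,\ldots,n\}$ and independent of the observations, and let $w_i=\#\{s:I_s=i\}$. Probability for the draws is denoted by $P_w$, and conditional probability given the weights $w_1,\ldots,w_n$ by $P_{X|w}$. As in \cite{CN}, put
\[
U^*_{n,m}=\sum_{i\ne j}\frac{w_iw_j\,h(X_i,X_j)}{m(m-1)},\qquad
V^*_{n,m}=\sum_{i,j}\frac{w_iw_j\,h(X_i,X_j)}{m(m-1)}.
\]
For these weights we take $p_i=w_i/m$ and $\ba=\bp-\bu$, so that
\[
|\ba|^2=\sum_{i=1}^n\Big(\frac{w_i}{m}-\frac1n\Big)^2 .
\]
A ratio with zero denominator is read as $0$, and $\Phi$ is the standard normal distribution function.

\begin{thm}\label{clt}
Assume that $E_Xh^2(X_1,X_2)<\infty$ and $\sigma^2>0$, and let $z\in\mathbb R$.

\noindent (a) If $m,n\to\infty$ with $m=o(n^2)$, then
\[
P_{X|w}\Big(\frac{U^*_{n,m}-U_n}{2\hat\sigma_n|\ba|}\le z\Big)\to\Phi(z)\quad\text{in probability-}P_w .
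\]
(b) If also $E_X|h(X_1,X_1)|<\infty$, and $m,n\to\infty$ in any manner, then
\[
P_{X|w}\Big(\frac{V^*_{n,m}-V_n}{2\hat\sigma_n|\ba|}\le z\Big)\to\Phi(z)\quad\text{in probability-}P_w .
\]
\end{thm}

This contains Theorem 4.1 of \cite{CN}, whose part (b) assumes in addition that $m=o(n^2)$ and $E_Xh^2(X_1,X_1)<\infty$.

The proof in \cite{CN} is the only earlier one known to us. It bounds five remainder terms separately and twice expands mixed multinomial moments of order four. It also quotes four results: the conditional CLT of \cite{CMN}, a moment inequality for degenerate weighted $u$-statistics, the consistency of the jackknife, and the strong law for $u$-statistics. The proof below quotes none of these and expands no mixed multinomial moments.

\begin{remark}\label{misprint}
Formula (26) of \cite{CN} has the factor $n(n-1)$ where \eqref{jack} has $(n-1)/4$. Taken literally, it would divide both ratios above by $2\sqrt n$, and their limit would be $0$. The intended estimator is \eqref{jack}: Remark 4.1 of \cite{CN} describes it as the jackknife estimator of $\sigma^2$, and the proof there starts from $\hat\sigma_n^2\to\sigma^2$. The constant in \eqref{jack} is also the one in Nasari \cite[Remark 4]{Nasari}.
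\end{remark}

\begin{remark}\label{versions}
In \cite{CN} the symbol $V^*_{n,m}$ is also used for
\[
\frac{1}{m(m-1)}\sum_{s\ne t}h(X_{I_s},X_{I_t})
=V^*_{n,m}-\frac1{m-1}\sum_{i=1}^np_i\,h(X_i,X_i).
\]
We prove part (b) for both versions.
\end{remark}

\begin{remark}\label{sharp}
If $m/n^2\to\lambda\in(0,\infty)$, the limit in (a) becomes $\Phi\big(z+\theta\sqrt\lambda/(2\sigma)\big)$, as shown at the end of Section \ref{proofs}. Hence $m=o(n^2)$ cannot be dropped from (a) when $\theta\ne0$.
\end{remark}

\section{Remarks on higher orders and on consistency}\label{further}

This section is not needed for Theorem \ref{clt}.

An extension to symmetric kernels of order $k\ge2$ is outlined in \cite{CN}. Write $(n)_k=n(n-1)\cdots(n-k+1)$. Now $U_n$ and $V_n$ are the averages of $h(X_{i_1},\ldots,X_{i_k})$ over tuples of distinct indices and over all tuples, respectively. The statistics $U^*_{n,m}$ and $V^*_{n,m}$ are the corresponding sums with coefficients $w_{i_1}\cdots w_{i_k}/(m)_k$. Put $\theta=E_Xh(X_1,\ldots,X_k)$ and $\tilde h(x)=E_Xh(x,X_2,\ldots,X_k)-\theta$, and replace $4$ by $k^2$ in \eqref{jack}.

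\begin{proposition}\label{orderk}
Assume that $E_Xh^2(X_1,\ldots,X_k)<\infty$ and $\sigma^2>0$. Then the conclusion of Theorem \ref{clt}(a) holds with denominator $k\hat\sigma_n|\ba|$. So does that of Theorem \ref{clt}(b), provided that $E_Xh^2(X_{i_1},\ldots,X_{i_k})<\infty$ for all $i_1,\ldots,i_k$.
\end{proposition}

\begin{remark}
For $k=2$, the quadratic form also yields the consistency result \cite[Theorem 3.2]{CN}. Let the $X_i$ be arbitrary, with $M=\sup_{i,j}E_X|h(X_i,X_j)|<\infty$. Since $\bp\T H\bp-\bu\T H\bu=\ba\T H(\bp+\bu)$, both $E_{X|w}|U^*_{n,m}-\frac{n-1}{n}U_n|$ and $E_{X|w}|V^*_{n,m}-V_n|$ are at most
\[
2M\sum_i|a_i|+\frac{M}{m-1}.
\]
Now $\sum_i|a_i|$ is the largest of the $2^n$ sums $\sum_i\pm a_i$, and each of these is a centered mean of $m$ independent $\pm1$-valued variables. By Hoeffding's inequality \cite{Hoeffding63}, such a mean exceeds $\delta>0$ with probability at most $e^{-m\delta^2/2}$. By the Borel--Cantelli lemma the displayed bound tends to $0$ a.s.-$P_w$ if $n$ is fixed and $m\to\infty$, and also if $n\to\infty$ and $m(n)/n\to\infty$.
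\end{remark}

\section{Proofs}\label{proofs}

We use the following standard fact. Let $Z_1,Z_2,\ldots$ be i.i.d., and let $r$ be a symmetric square-integrable kernel with $E(r(Z_1,Z_2)\mid Z_1)=0$. Then
\begin{equation}\label{orth}
\text{the variables } r(Z_i,Z_j),\ i<j,\ \text{are centered and orthogonal.}
\end{equation}
Indeed, of two different pairs, one contains an index that the other does not, and integrating first over that variable gives $0$.

\subsection{Proof of Theorem \ref{linear}}

Apply \eqref{orth} to the kernel $h(x,y)-\theta-\tilde h(x)-\tilde h(y)$. This gives
\[
\Big\|\sum_{i<j}x_iy_jR_{ij}\Big\|_2^2=\|R_{12}\|_2^2\sum_{i<j}x_i^2y_j^2\le\|R_{12}\|_2^2\,|\bx|^2|\by|^2,
\]
and the same bound for the sum over $i>j$. The sum over $i=j$ has $L^q$-norm at most $\|R_{11}\|_q\sum_i|x_iy_i|\le\|R_{11}\|_q|\bx||\by|$. Adding the three parts proves (a).

The coordinates of $\ba$ sum to $0$ and those of $\bp+\bu$ sum to $2$. By the symmetry of $H$ and \eqref{split},
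\[
\bp\T H\bp-\bu\T H\bu=\ba\T H(\bp+\bu)=2\,\ba\T\bg+\ba\T R(\bp+\bu).
\]
Since $|\bp+\bu|=|\ba+2\bu|\le|\ba|+2n^{-1/2}$, part (b) follows from (a). $\square$

\subsection{Proof of Corollary \ref{jackcor}}

Let $S(\by)=\big(n^{-1}\sum_i(y_i-\bar y)^2\big)^{1/2}$ be the standard deviation of the coordinates of $\by$. It is a seminorm that vanishes on constant vectors, and $S^2(\by)\le|\by|^2/n$. Take $H$ as in the $u$-case. The numbers
\[
U^i_{n-1}=\frac{n(n-1)U_n-2n\,(H\bu)_i}{(n-1)(n-2)},\qquad 1\le i\le n,
\]
have average $U_n$, so that
\[
\hat\sigma_n^2=\frac{n^3}{(n-1)(n-2)^2}\,S^2(H\bu).
\]
By \eqref{split}, $H\bu$ differs from $\bg+R\bu$ by a constant vector. Hence $|S(H\bu)-S(\bg)|\le S(R\bu)$. Theorem \ref{linear}(a) gives
\[
E_XS^2(R\bu)\le\frac1n\sum_{i=1}^n\|\be_i\T R\bu\|_2^2\le\frac{K_2^2}{n},
\]
and $S(\bg)\to\sigma$ by the law of large numbers. $\square$

\subsection{Proof of Theorem \ref{clt}}\label{mainproof}

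We first show that, whenever $m,n\to\infty$,
\begin{equation}\label{weights}
m|\ba|^2\to1\qquad\text{and}\qquad m\max_i a_i^2\to0
\end{equation}
in probability-$P_w$. Squaring $m\ba=\sum_s(\be_{I_s}-\bu)$ gives the familiar expression of Pearson's statistic through coincidences among the draws:
\[
m|\ba|^2=1-\frac1n+\frac2m\sum_{s<t}\Big(\mathbf 1\{I_s=I_t\}-\frac1n\Big).
\]
By \eqref{orth}, now applied to the $I_s$, the last term has second moment at most $\frac4{m^2}\binom m2\frac1n\le\frac2n$. Next, $ma_i$ is a sum of $m$ independent centered indicators, each with second and fourth moments at most $1/n$. Therefore
\[
E_w\big(m\max_ia_i^2\big)^2\le\frac n{m^2}E_w(ma_1)^4\le\frac n{m^2}\Big(\frac mn+\frac{3m^2}{n^2}\Big)=\frac1m+\frac3n .
\]
This proves \eqref{weights}.

Fix a sequence of pairs $(n,m)$ as in the theorem. Every subsequence has a further subsequence along which \eqref{weights} holds almost surely. By independence, $P_{X|w}$ is computed by treating the weights as constants. It is therefore enough to prove that the two ratios converge in law to $N(0,1)$ for \emph{non-random} weights satisfying \eqref{weights}.

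For such weights $\beta=\max_i|a_i|/|\ba|\to0$, so for every $\delta>0$
\[
\sum_{i=1}^n\frac{a_i^2}{|\ba|^2}\,E_X\big(g_i^2\,\mathbf 1\{|a_ig_i|>\delta|\ba|\}\big)\le E_X\big(g_1^2\,\mathbf 1\{|g_1|>\delta/\beta\}\big)\to0 .
\]
This is Lindeberg's condition (the H\'ajek--\v{S}id\'ak argument, as in \cite{CMN}). Thus
\begin{equation}\label{lind}
\ba\T\bg/|\ba|\to N(0,\sigma^2)\quad\text{in law}.
\end{equation}

In the $u$-case the definitions read
\begin{equation}\label{exact}
U^*_{n,m}-U_n=\big(\bp\T H\bp-\bu\T H\bu\big)+\frac{\bp\T H\bp}{m-1}-\frac{\bu\T H\bu}{n-1}.
\end{equation}
Both quadratic forms are convex combinations of the $H_{ij}$, so their $L^1$-norms are at most $\kappa=\max(\|H_{11}\|_1,\|H_{12}\|_1)$. By Theorem \ref{linear}(b),
\begin{equation}\label{final}
\Big\|\frac{U^*_{n,m}-U_n-2\,\ba\T\bg}{|\ba|}\Big\|_1
\le K_1\Big(|\ba|+\frac2{\sqrt n}\Big)+\frac{\kappa}{(m-1)|\ba|}+\frac{\kappa}{(n-1)|\ba|}.
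\end{equation}
As $|\ba|\sim m^{-1/2}$, the first two terms tend to $0$, and so does the third when $m=o(n^2)$. Now \eqref{lind}, Corollary \ref{jackcor} and Slutsky's lemma give (a).

In the $v$-case, \eqref{exact} and \eqref{final} hold for $V^*_{n,m}-V_n$ with their last terms deleted, which gives (b). For the version in Remark \ref{versions}, it suffices to double the second term of \eqref{final}. $\square$

\subsection{Proof of Remark \ref{sharp}}

Only the last term of \eqref{exact} behaves differently. By the law of large numbers and Theorem \ref{linear}(a), $\bu\T H\bu=\theta+2\,\bu\T\bg+\bu\T R\bu\to\theta$ in probability. Also $(n-1)|\ba|\to\lambda^{-1/2}$. This term therefore shifts the ratio by $-\theta\sqrt\lambda/(2\sigma)$ in the limit. $\square$

\section*{Appendix: proof of Proposition \ref{orderk}}

Below, $C$ denotes constants that depend only on $k$, $h$ and the law of $X_1$. For $\mathbf i=(i_1,\ldots,i_k)$ put $H_{\mathbf i}=h(X_{i_1},\ldots,X_{i_k})$, except that in the $u$-case $H_{\mathbf i}=0$ when $\mathbf i$ has a repeated entry. Let $R_{\mathbf i}=H_{\mathbf i}-\theta-\sum_lg_{i_l}$, so that $\|R_{\mathbf i}\|_2\le C$. We regard $H$ and $R$ as symmetric $k$-linear forms on $\mathbb R^n$.

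If $\mathbf j$ has distinct entries and at most one of them occurs in $\mathbf i$, then conditioning on $X_{i_1},\ldots,X_{i_k}$ gives $E_XR_{\mathbf i}R_{\mathbf j}=0$. So this expectation can be non-zero only if both tuples have a repeated entry or they share two different values. In either event there are two disjoint pairs of equal entries among the $2k$ entries of $(\mathbf i,\mathbf j)$.

Let $\bx,\by_2,\ldots,\by_k$ be probability vectors with all $|\by_l|\le\rho$. Draw $\mathbf i$ and $\mathbf j$ independently from their product law. Then $\|R(\bx,\by_2,\ldots,\by_k)\|_2^2$ is the mean of $E_XR_{\mathbf i}R_{\mathbf j}$. Independent entries with laws $\by,\by'$ agree with probability $\by\T\by'\le|\by||\by'|$, and only two entries are drawn from $\bx$. Two disjoint equal pairs thus occur with probability at most $C\rho^2(|\bx|+\rho)^2$. By scaling, and by splitting $\bx$ into its positive and negative parts, we obtain for every $\bx\in\mathbb R^n$
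\begin{equation}\label{multi}
\|R(\bx,\by_2,\ldots,\by_k)\|_2\le C\rho\Big(|\bx|+\rho\sum_i|x_i|\Big).
\end{equation}

First take $\bx=\ba$ and $\rho=|\ba|+n^{-1/2}$, which bounds both $|\bp|$ and $|\bu|$. Since $\sum_i|a_i|\le\min(2,\sqrt n\,|\ba|)$, we have $\rho\sum_i|a_i|\le3|\ba|$. The difference $R(\bp,\ldots,\bp)-R(\bu,\ldots,\bu)$ telescopes into $k$ terms $R(\ba,\by_2,\ldots,\by_k)$ with $\by_l\in\{\bp,\bu\}$. Hence
\[
\big\|H(\bp,\ldots,\bp)-H(\bu,\ldots,\bu)-k\,\ba\T\bg\big\|_2\le C|\ba|\big(|\ba|+n^{-1/2}\big),
\]
which replaces Theorem \ref{linear}(b).

Next, in the $u$-case, let $\mathbf f$ have coordinates
\[
f_i=H(\be_i,\bu,\ldots,\bu)=\theta+(k-1)\bu\T\bg+g_i+R(\be_i,\bu,\ldots,\bu).
\]
By \eqref{multi} the last term has $L^2$-norm at most $Cn^{-1/2}$, so $S(\mathbf f)\to\sigma$ in probability as before. The numbers $U^i_{n-1}=\big((n)_kU_n-kn^{k-1}f_i\big)/(n-1)_k$ have average $U_n$. Thus $\hat\sigma_n=(1+o(1))S(\mathbf f)$, which replaces Corollary \ref{jackcor}.

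Finally, the bootstrap statistics equal $H(\bp,\ldots,\bp)$ times $m^k/(m)_k=1+O(1/m)$. In the $u$-case $U_n$ equals $H(\bu,\ldots,\bu)$ times $n^k/(n)_k=1+O(1/n)$, and in the $v$-case $V_n=H(\bu,\ldots,\bu)$. So \eqref{final} holds with $k\,\ba\T\bg$ in place of $2\,\ba\T\bg$ and with other constants, and its last term is again absent in the $v$-case. Relations \eqref{weights} and \eqref{lind} are unchanged, and Slutsky's lemma completes the proof as in Section \ref{mainproof}. $\square$

\end{document}
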